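# THE NUMBER OF POINT MASSES NEEDED TO MAXIMIZE THE COVARIANCE OF M-ESTIMATORS UNDER SYMMETRIC CONTAMINATION

Claude

*Autonomous unpublished manuscript*

A location vector in $R^p$ is estimated under symmetric contamination of a normal law. The M-estimator has an odd, continuously differentiable, compactly supported $\psi$, whose mean derivative is nonsingular under every contamination. We find how many pairs of point masses are required, in the worst case, to maximize a continuous, strictly increasing function of the asymptotic covariance of $k$ coordinates. The number is $pk+1$ plus an index of the criterion, which vanishes for the trace and the determinant. For gradient $\psi$ with positive definite mean derivative, the number is found for each criterion $q^{-1}\operatorname{tr}V^q$. If $k\ge2$, it is less than $pk+1$ exactly when $q\ge1$ or $q=0$ (the determinant). Further upper bounds are given for spherical $\psi$.

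*Key words and phrases.* Moment spaces, robust estimation, sandwich covariance, Kiefer's criteria.

## 1. Introduction.

Collins and Portnoy [3] showed that two symmetric pairs of point masses suffice to maximize the asymptotic variance of a redescending M-estimator on the line, and that one pair may not. We ask what replaces the number two when the parameter has $p$ coordinates, of which $k$ are of interest. The covariance is then a sandwich $A^{-1}BA^{-T}$. Theorem 1 of [3] counts the entries of $A$ and $B$, and so allows $p^2+p(p+1)/2$ pairs. For the variance of one coordinate in $R^{10}$ this is 155. The exact number turns out to be 11.

Section 2 replaces the number of moments by an index of the function being maximized. Section 3 uses it to find the exact number of pairs for every continuous, strictly increasing criterion. Section 4 treats estimators which minimize a loss, so that $\psi$ is a gradient. For Kiefer's criteria $q^{-1}\operatorname{tr}V^q$, with $\log\det V$ at $q=0$, the results are as follows. Each entry is the least number which serves for all contamination fractions and all $\psi$ in the corresponding class of Section 3.

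| Criterion | General $\psi$ | Gradient $\psi$ |
|---|---|---|
| $q\ge1$ | $pk+1$ | $pk+1-k(k-1)/2$ |
| $0<q<1$ | $pk+1$ | $pk+1$ |
| $q=0$ | $pk+1$ | $pk+1-k(k-1)/2$ |
| $-1\le q<0$ | $pk+1$ | $pk+1$ |
| $q<-1$ | $pk+k(k+1)/2$ | $pk+k$ |

Note the isolated position of the determinant in the last column. Section 5 takes $k=p$ and spherical $\psi$, and gives conditions under which the masses may be placed on orthogonal axes or on one line.

Apart from [3], the closest results are the support bounds of optimal design. There $pk-k(k-1)/2$ points suffice for $k$ of $p$ parameters (Chernoff [2]; Pukelsheim [10], Chapter 8). We borrow from that theory, and from Dubins [5], the device of holding a few linear functionals fixed. The design problem, however, is a convex problem in one moment matrix. Ours is a nonconvex problem in two, and its lower bounds require both matrices to come from a single vector field. Multivariate minimax problems are studied in [4], and the first order effect of a point mass on the variance in [6]. The exact numbers above do not seem to have been considered.

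## 2. The index of an objective function.

Let $T$ be continuous on an open set $U\subset R^n$. A *hump* of $T$ is a nonempty compact convex set $\Delta\subset U$ such that all maximizers of $T$ over $\Delta$ lie in its relative interior. The *index* $\iota(T)$ is the largest dimension of a hump. Single points are humps. For convex $U$, consideration of chords shows that $\iota(T)=0$ if and only if $T$ is quasiconvex.

A *peak* of dimension $d$ is a pair $(z,E)$, where $E$ is a $d$-dimensional linear subspace and $z$ is a strict local maximizer of $T$ on $z+E$. A small simplex about $z$ in $z+E$ is then a hump.

**THEOREM 1.** (i) *If $X$ is compact and $\operatorname{conv}X\subset U$, then some maximizer of $T$ over $\operatorname{conv}X$ is a convex combination of at most $\iota(T)+1$ points of $X$.*

(ii) *Suppose that $T$ increases strictly along all segments of $U$ having a fixed direction $e$. Then $\iota(T)\le n-1$, and $T$ has a peak of dimension $\iota(T)$. In particular, the number in* (i) *cannot be lowered.*

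**PROOF.** (i) Among all representations of all maximizers, take one using the fewest points of $X$. These points are affinely independent, by Carathéodory's reduction. No proper face of their simplex contains a maximizer, so the simplex is a hump.

(ii) Since $T$ has no local maximum, no hump has dimension $n$. Let $\Delta$ be a hump. For small $\eta>0$, the function $T(y+\eta|y|^2e)$ is maximized over $\Delta$ at a relative interior point $y_0$. The map
$$L(y)=y+\eta(|y|^2-|y-y_0|^2)e$$
is affine, and is injective for small $\eta$. For $y\ne y_0$ in $\Delta$ and near $y_0$,
$$T(L(y))<T(y+\eta|y|^2e)\le T(L(y_0)).$$
This gives a peak of the same dimension as $\Delta$. For the last assertion, let $X$ consist of the vertices of a small simplex about the peak. □

**THEOREM 2.** *Suppose that each point of $U$ lies in an affine subspace $S$ of codimension at most $j$ such that $T=T_1\circ L$ on $S\cap U$, where $L$ is affine and $\iota(T_1)\le m$. Here $S$, $L$ and $T_1$ may depend on the point. Then $\iota(T)\le j+m$.*

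**PROOF.** Let $\Delta$ be a hump of dimension $d$, and choose $S$ through a maximizer $z$. The set $\Delta\cap S$ has dimension at least $d-j$. Its relative interior is the intersection of $S$ with that of $\Delta$ ([11], Corollary 6.5.1), so it is a hump. The map $L$ is injective on it, for otherwise $T$ would be constant on a chord through $z$. Hence $L(\Delta\cap S)$ is a hump of $T_1$, and $d-j\le m$. □

**REMARK 1.** The definition of the index resembles the boundary maximum principle of Hunt and Murray [7], and the quadratic perturbation in Theorem 1 is the usual one in arguments of that kind.

**REMARK 2.** For a model with dependent errors, formula (3.6) of [3] leads to $T(x,y,z)=y/x^2+4\rho z/x$, and three pairs are shown there to suffice. Since $T$ is affine when $x$ is fixed, Theorems 1 and 2 reduce this to two.

## 3. An application: The asymptotic covariance of multivariate M-estimators.

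Let $\Phi_\sigma$ be the $N(0,\sigma^2I)$ law on $R^p$, and let $0<\varepsilon<1$. Let $\mathscr F$ consist of the laws $F=(1-\varepsilon)\Phi_\sigma+\varepsilon G$, with $G$ invariant under $x\mapsto-x$. We say that $F$ *has at most $n$ pairs* if $G$ is a mixture of $n$ laws of the form $(\delta_x+\delta_{-x})/2$.

Let $\psi:R^p\to R^p$ be odd and continuously differentiable, with compact support and Jacobian $\psi'$. Put
$$A=\int\psi'\,dF,\qquad B=\int\psi\psi^T\,dF,\qquad V=A^{-1}BA^{-T}.\tag{3.1}$$
Two classes of such functions will be considered:

- $\Psi$ consists of those for which $A$ is nonsingular for every $F\in\mathscr F$.
- $\Psi^\nabla$ consists of the gradients for which $A$ is positive definite for every $F\in\mathscr F$.

In both cases $B$ is positive definite, since $u^TBu=0$ forces $u^T\psi\equiv0$ and hence $u^TA=0$. When the errors have law $F$, the matrix $V$ is the asymptotic covariance of a consistent root of $\sum\psi(X_i-\theta)=0$.

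Fix $1\le k\le p$, and let $V_k$ be the leading $k\times k$ block of $V$. Partition $A$ conformably. If $A_{22}$ is nonsingular, block inversion gives
$$V_k=\tilde A^{-1}\tilde B\tilde A^{-T},\qquad \tilde A=A_{11}-\Gamma A_{21},\qquad \tilde B=(I,-\Gamma)B(I,-\Gamma)^T,\tag{3.2}$$
where $\Gamma=A_{12}A_{22}^{-1}$.

A *criterion* is a continuous function $h$ of positive definite $k\times k$ matrices which increases strictly on adding a nonzero positive semidefinite matrix. Let $N(h)$ be the least $n$ such that, for all $\varepsilon$, $\sigma$ and $\psi\in\Psi$, some maximizer of $h(V_k)$ over $\mathscr F$ has at most $n$ pairs. Define $N^\nabla(h)$ in the same way from $\Psi^\nabla$. Finally, let $m(h)$ be the index of $J\mapsto h(J^{-1})$, the criterion regarded as a function of the precision matrix.

**THEOREM 3.** *For every criterion $h$,*
$$N(h)=pk+1+m(h).$$
*In particular, $N(h)=pk+1$ if and only if $h(J^{-1})$ is quasiconvex in $J$. For a suitable $\sigma$ and every sufficiently small $\varepsilon$, there is an infinitely differentiable $\psi\in\Psi$, depending on $\varepsilon$, which requires $N(h)$ pairs.*

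We first set up the moment space, for both classes at once. Its elements are pairs $z=(A,B)$ with $B$ symmetric; for $\Psi^\nabla$, the matrix $A$ is also symmetric. Let $U$ be the open set on which $B$ is positive definite and $A$ is nonsingular (for $\Psi^\nabla$, positive definite). Define
$$T(A,B)=h(V_k),\qquad j(x)=(\psi'(x),\psi(x)\psi(x)^T),\qquad z(F)=\int j\,dF.$$
Since $j$ is even, $z(\mathscr F)$ is the convex hull of the compact set of points $(1-\varepsilon)z(\Phi_\sigma)+\varepsilon j(x)$. By Theorem 1, $\iota(T)+1$ pairs suffice. The following lemma supplies the lower bounds.

**LEMMA.** *For either class, let $(z^*,E)$ be a peak of $T$ of dimension $d\ge1$. Suppose that the space $\{K:(H,K)\in E\}$ is spanned by matrices of the form $vv^T$. Then there is a $\sigma$ such that, for every sufficiently small $\varepsilon$, some infinitely differentiable $\psi$ in the class has no maximizer with at most $d$ pairs.*

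**PROOF.** Write $z^*=(A^*,B^*)$. Call a vector field *allowed* if it is infinitely differentiable, has compact support and, in the case of $\Psi^\nabla$, is a gradient.

*Step 1: the central part of $\psi$.* We find $\sigma$, $M$ and a neighborhood $W_1$ of $z^*$ such that every $z\in W_1$ equals $z(\Phi_\sigma)$ for some odd allowed field with $\sup|j|\le M$.

Begin with $\sigma=1$, and let $\phi$ be the standard normal density. Choose unit vectors $u_l$ such that the $u_lu_l^T$ form a basis of the symmetric matrices in which $B^*$ has positive coordinates. To do this, take any basis of matrices $ww^T$, apply a congruence carrying its sum to $B^*$, and normalize. Let $b_0,b_1,\dots$ be nonzero, nonnegative, smooth radial functions with disjoint compact supports. For $l\ge1$ put
$$\varphi_l=\nabla\left\{\frac{\omega^{-5}\,\partial_{u_l}^4[\,b_l(x)\cos(\omega u_l^Tx)\,]}{\phi(x)}\right\}.$$
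For compactly supported $\rho$, integration by parts gives
$$\int\nabla^2\rho\,d\Phi_1=\int\rho(x)(xx^T-I)\phi(x)\,dx.\tag{3.3}$$
A fourth derivative of a compactly supported function is orthogonal to all quadratics. Hence $\varphi_l$ has $A=0$ under $\Phi_1$. Also
$$\varphi_l(x)=-u_lb_l(x)\sin(\omega u_l^Tx)/\phi(x)+O(1/\omega),$$
so its matrix $B$, denoted by $B_l$, tends to a positive multiple of $u_lu_l^T$ as $\omega\to\infty$. Fix $\omega$ so large that the $B_l$ form a basis in which $B^*$ has positive coordinates.

There is an odd allowed field $\varphi_A$, linear in $A$ and supported in the support of $b_0$, whose mean derivative is $A$. For $\Psi$, take a constant multiple of $b_0(x)Ax$. For $\Psi^\nabla$, take the gradient of $b_0(x)\operatorname{tr}[S(xx^T-I)]$ with $S$ symmetric. By (3.3), the map from $S$ to the mean derivative is a positive definite Gram operator, and so can be inverted.

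For $(A,B)$ near $(0,B^*)$ we have $B-\int\varphi_A\varphi_A^T\,d\Phi_1=\sum c_lB_l$ with all $c_l>0$. The field $\varphi_A+\sum c_l^{1/2}\varphi_l$ then has moments $(A,B)$, and these fields are locally uniformly bounded together with their derivatives. Passing from $\varphi(x)$ and $\Phi_1$ to $\varphi(x/\sigma)$ and $\Phi_\sigma$ changes the moments to $(A/\sigma,B)$. Any sufficiently small $\sigma$ therefore serves.

*Step 2: a prescribed value and derivative.* Let a vector $v$, a matrix $D$ (symmetric for $\Psi^\nabla$) and $\tau>0$ be given. We find an allowed field $\beta$ with $\beta(0)=v$ and $\beta'(0)=D$, such that $(\beta',\beta\beta^T)$ is everywhere within $\tau$ of
$$\{(tD,vv^T):0\le t\le1\}\cup\{(0,tvv^T):0\le t\le1\}.\tag{3.4}$$

Let $g:R\to[0,1]$ be smooth, equal to 1 on $(-\infty,-1]$ and to 0 on $[0,\infty)$. For small $s>0$ put $\chi(y)=g(s\log|y|)$, with $\chi(0)=1$. Then $|y||\nabla\chi|+|y|^2|\nabla^2\chi|=O(s)$ uniformly. Let $D_1$ and $D_2$ be the symmetric and skew parts of $D$. For $r>0$ with $r^2<e^{-1/s}$, set
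$$\beta(y)=\nabla\left[\tfrac12\chi(y/r)\,y^TD_1y+\chi(ry)\,v^Ty\right]+\chi(y/r)D_2y.$$
On $|y|\le r$ we have $\beta=v+O(r)$ and $\beta'=\chi(y/r)D+O(s)$. On $|y|\ge r$ we have $\beta=\chi(ry)v+O(s)$. There $\beta'$ vanishes unless $|y|\ge e^{-1/s}/r$, in which case it is $O(1/|y|)$. It suffices to take $s$, and then $r$, small.

*Step 3: assembling $\psi$.* Put $u=(A^*,0)$. The derivative of $V$ at $z^*$ in the direction $u$ is $-2V$, which is negative definite. Hence there are an open ball $W$ about $z^*$, with closure in $U$, and a closed ball $\mathscr C$ about $u$, of radius $\eta>0$, such that:

(a) $T$ decreases along every segment in $W$ whose direction is in $\mathscr C$;

(b) $z^*$ is the only maximizer of $T$ on $W\cap(z^*+E)$.

By hypothesis $E$ has a basis $e_i=(H_i,v_iv_i^T)$, $1\le i\le d$, in which some $v_i$ may vanish. Let $e_0=0$, with $H_0=0$ and $v_0=0$. Choose $R$ so that $\eta R$ exceeds $M$ and all the $|e_i|$. The points $a_i=e_i-Ru$ are the vertices of a $d$-simplex; let $\bar a$ be its barycenter. Define the compact set
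$$\Xi=\{a_i+tRw:0\le i\le d,\ 0\le t\le1,\ w\in\mathscr C\}.$$
Fix any $\varepsilon$ so small that
$$z_\varepsilon=(z^*-\varepsilon\bar a)/(1-\varepsilon)\in W_1,\qquad z^*+\varepsilon(\operatorname{conv}\Xi-\bar a)\subset W.$$

Let $\varphi$ be the field of Step 1 for $z_\varepsilon$. Let $\beta_i$ be the field of Step 2 for $v_i$ and $D=H_i-RA^*$. Put
$$\psi(x)=\varphi(x)+\sum_{i=0}^d[\beta_i(x-x_i)-\beta_i(-x-x_i)].$$
Choose the $x_i$ so far apart and so far from the origin that the supports are disjoint and $|z(\Phi_\sigma)-z_\varepsilon|\le\tau$. The field $\psi$ is odd and allowed, and $j(x_i)=a_i$.

Every value of $j$ is within $\tau$ of $\Xi$. Indeed, the first set in (3.4) consists of the points
$$a_i+(1-t)R\,[u-(H_i,0)/R],$$
which belong to $\Xi$. Points $y$ of the second set, and the values of $j$ coming from $\varphi$, have $|y|\le\eta R$. Thus $y=a_0+R(u+y/R)\in\Xi$.

Consequently each $z(F)$ is within $\tau$ of a point $z^*+\varepsilon(\xi-\bar a)$ with $\xi\in\operatorname{conv}\Xi$. For small $\tau$ this puts $z(\mathscr F)$ in $W$, so $\psi$ belongs to the required class.

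Now let $F$ have at most $d$ pairs. Since $\mathscr C$ is convex, we may take $\xi=a+tRw$, where $t\ge0$, $w\in\mathscr C$, and $a$ is a convex combination of at most $d$ of the $a_i$. Thus $a$ is on the boundary of the simplex. By (a), (b) and compactness,
$$T(z^*+\varepsilon(\xi-\bar a))\le T(z^*+\varepsilon(a-\bar a))\le T(z^*)-\gamma,$$
with $\gamma>0$ independent of $\tau$. On the other hand, equal masses on all $d+1$ pairs $\pm x_i$ give $|z(F)-z^*|\le\tau$. As $T$ is uniformly continuous on $W$, taking $\tau$ small proves the lemma. □

**PROOF OF THEOREM 3.** Let $C$ consist of the first $k$ columns of the identity. Given $(A_0,B_0)\in U$, let $J_0$ be the corresponding value of $V_k^{-1}$, and put $L=A_0^{-T}CJ_0$. Then $L^TB_0L=J_0$. Hence $(A_0,B_0)$ satisfies the $pk$ linear equations
$$A^TL=C\,L^TBL.\tag{3.5}$$
For any solution of (3.5) in $U$, the matrix $J=L^TBL$ is positive definite and $A^{-T}C=LJ^{-1}$. Therefore
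$$V_k=J^{-1}L^TBLJ^{-1}=J^{-1}.$$
The precision matrix is thus a linear function of $(A,B)$ on the subspace (3.5). Theorem 2 gives $\iota(T)\le pk+m(h)$, which proves the upper bound.

By Theorem 1(ii), with $e=-I$, the function $h(J^{-1})$ has a peak $(J_0,E_0)$ of dimension $m(h)$. Let $\Lambda\in J_0+E_0$ be near $J_0$, and let $R$ and $Y$ be small matrices of sizes $k\times k$ and $k\times(p-k)$. Put
$$A=\begin{pmatrix}\Lambda-R^T&Y\\-Y^T&I\end{pmatrix},\qquad B=\begin{pmatrix}\Lambda-R-R^T&0\\0&I\end{pmatrix}.$$
This is an injective affine parametrization of dimension $m(h)+pk$. In (3.2) we have $\tilde B=\Lambda-R-R^T+YY^T$ and $\tilde A=\tilde B+R$. It follows that
$$V_k^{-1}=\tilde A^T\tilde B^{-1}\tilde A=\Lambda+YY^T+R^T\tilde B^{-1}R.$$
Hence $h(V_k)\le h(\Lambda^{-1})\le h(J_0^{-1})$, with equality throughout only when $Y=0$, $R=0$ and $\Lambda=J_0$. We have obtained a peak of $T$. Its $B$-directions are all the symmetric matrices supported in the leading block, and these are spanned by matrices $vv^T$. The lemma completes the proof. □

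**EXAMPLE 1.** (One coordinate). If $k=1$, then $m(h)=0$ and the exact number is $p+1$. The case $p=1$ is the result of [3]. By rotation, $p+1$ pairs suffice for any linear combination of the coordinates. Maximizing over unit vectors shows that they also suffice for the largest eigenvalue of $V_k$.

**EXAMPLE 2.** (Kiefer's criteria [8]). Let
$$h_q(V)=q^{-1}\operatorname{tr}V^q\quad(q\ne0),\qquad h_0(V)=\log\det V.$$
For $q\ge-1$, the function $h_q(J^{-1})$ is convex, so $N(h_q)=pk+1$. For $q<-1$ it is strictly concave, and a tangent hyperplane to a level set gives a peak of the largest possible dimension, $k(k+1)/2-1$. Thus $N(h_q)=pk+k(k+1)/2$. A change of scale does not affect the ordering defined by $h_q$, so for these criteria the lemma holds with $\sigma=1$.

## 4. Estimators which minimize a loss.

When $\psi$ is a gradient, $A$ has fewer free entries. Whether this reduces the number of pairs depends on the criterion.

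**THEOREM 4.** *For $1\le k\le p$ and real $q$,*
$$N^\nabla(h_q)=\begin{cases}pk+1-k(k-1)/2,& q=0\ \text{ or }\ q\ge1,\\ pk+1,&-1\le q<1,\ q\ne0,\\ pk+k,&q<-1.\end{cases}$$
*For $\sigma=1$ and every sufficiently small $\varepsilon$, some infinitely differentiable $\psi\in\Psi^\nabla$, depending on $\varepsilon$, requires this number of pairs.*

**PROOF.** Put $\nu=k(k+1)/2$, $\nu=k^2$ and $\nu=k(k+1)-1$ in the three cases respectively. The assertion is that $N^\nabla(h_q)=k(p-k)+\nu+1$. Let $T_k(A,B)=h_q(A^{-1}BA^{-1})$ on pairs of positive definite $k\times k$ matrices.

*Step 1: the upper bound.* Fixing $\Gamma$ in (3.2) imposes the $k(p-k)$ linear equations $A_{12}=\Gamma A_{22}$. On their solution set $T=T_k(\tilde A,\tilde B)$, where $\tilde A$ and $\tilde B$ are positive definite and linear in $(A,B)$. By Theorem 2 it is enough to show that $\iota(T_k)\le\nu$.

For $q\ge1$, the function $T_k$ is convex in $B$ when $A$ is fixed. For $q=0$ it equals $\log\det B-2\log\det A$, which is convex in $A$ when $B$ is fixed. Theorem 2 gives $\iota(T_k)\le k(k+1)/2$ in both cases. For the other $q\ge-1$, use (3.5) with $p=k$. For $q<-1$, use Theorem 1(ii) with $e=(0,I)$.

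*Step 2: reduction of the lower bound.* Steps 3–5 will produce a point $(A_1,B_1)$ and a $\nu$-dimensional subspace $E\subset\ker dT_k$ on which the Hessian of $T_k$ is negative definite. We show here that this suffices.

Since $dT_k(A_1,0)\ne0$, the projection $(H,K)\mapsto K$ maps $\ker dT_k$ onto the symmetric matrices. As $\nu\ge k(k+1)/2$, an arbitrarily small perturbation of $E$ within this kernel gives $E$ the same property. Negative definiteness is preserved.

Choose $p\times p$ matrices $v_lv_l^T$ whose first $k$ rows form a basis of the space of blocks $(K,Y)$, with $K$ symmetric. Their span is the set of matrices
$$\begin{pmatrix}K&Y\\Y^T&\Theta(K,Y)\end{pmatrix}$$
for a certain linear map $\Theta$. For $(H,K)\in E$ and arbitrary $Y$, consider
$$A=\begin{pmatrix}A_1+H&Y\\Y^T&I\end{pmatrix},\qquad B=\begin{pmatrix}B_1+K&\kappa Y\\ \kappa Y^T&I+\Theta(K,\kappa Y)\end{pmatrix}.$$
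By (3.2), up to terms of third order,
$$T(A,B)=T_k(A_1+H,B_1+K)-dT_k(YY^T,0)-(2\kappa-1)\,dT_k(0,YY^T).$$
The gradient of $h_q$ is positive definite, so $dT_k(0,YY^T)$ is a positive definite form in $Y$. For large fixed $\kappa$ we obtain a peak of dimension $\nu+k(p-k)$. Its $B$-directions are spanned by the $v_lv_l^T$, and the lemma applies.

*Step 3: the second derivative.* From now on all matrices are $k\times k$. Let $A$ be positive definite, let $J=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ with $\lambda_i>0$, and take $B=AJ^{-1}A$. For symmetric increments $(H,K)$ put
$$L=A^{-1}J,\qquad P=A^{-1}(H-KL),\qquad \Lambda=HL+L^TH-L^TKL.$$
Completing the square gives the identity
$$(A+H)(B+K)^{-1}(A+H)=J+\Lambda+P^TA(B+K)^{-1}AP.$$
The divided difference formula for derivatives of matrix functions ([1], Theorem V.3.3) now shows that the second order term of $f=-T_k$ is
$$Q=\sum_{i,j}\lambda_i\lambda_j^{-1-q}P_{ij}^2-\sum_{i,j}n_{ij}\Lambda_{ij}^2,\qquad n_{ij}=\frac{\lambda_j^{-1-q}-\lambda_i^{-1-q}}{2(\lambda_i-\lambda_j)}.\tag{4.1}$$
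Limits are understood when $\lambda_i=\lambda_j$.

We have $H=(\Lambda-JP)J^{-1}A$ and $KL=H-AP$, so the map $(H,K)\mapsto(P,\Lambda)$ is injective. Its image $\mathscr Y$ has codimension $k(k-1)/2$ in the space $\mathscr X$ of all pairs $(P,\Lambda)$ with $\Lambda$ symmetric. The symmetry of $H$ gives that many independent equations, which therefore define $\mathscr Y$:
$$\sum_{i,j}\frac{Z_{ij}}{\lambda_j}(\Lambda_{ij}-\lambda_iP_{ij})=0\qquad\text{for all }Z=\Omega A\text{ with }\Omega^T=-\Omega.\tag{4.2}$$

If $q<-1$, then all $n_{ij}<0$ and $Q$ is positive definite. We may take $E=\ker df$.

Suppose that $q\ge-1$. The differential $df$ is homogeneous of degree $-1-q$ in $z=(A,B)$. Euler's identity gives $d^2f(z,\cdot)=-(1+q)\,df$, and $df(z)=\operatorname{tr}J^{-q}>0$. Thus $z$ spans a $Q$-orthogonal complement of $\ker df$, and $Q(z)\le0$. The number of positive squares of $Q$ is consequently the same on $\ker df$ as on $\mathscr Y$. It remains to make this number at least $\nu$.

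If $q=-1$, take $J=I$ and $A=\operatorname{diag}(a_i)$ with distinct $a_i$. The equations $(\Lambda_{ij}-P_{ij})a_j=(\Lambda_{ij}-P_{ji})a_i$ can be solved for $\Lambda$, whatever $P$ may be. Hence $Q=\sum P_{ij}^2$ has $k^2$ positive squares on $\mathscr Y$.

If $q>-1$, then $Q$ is nondegenerate on $\mathscr X$ and has $k^2$ positive squares there. At least $k^2-k(k-1)/2=k(k+1)/2$ of them survive on $\mathscr Y$. This settles $q=0$ and $q\ge1$.

*Step 4: the dual form.* For $0<|q|<1$ we must show that all $k^2$ positive squares can survive. It suffices to make the dual form $Q^*$ negative definite on the functionals (4.2). For then the $Q$-orthogonal complement of $\mathscr Y$ is negative definite, and $\mathscr X$ is its direct sum with $\mathscr Y$.

Inverting the coefficients in (4.1) gives
$$Q^*=\sum_{i,j}\lambda_i\lambda_j^{q-1}Z_{ij}^2-\sum_{i,j}\frac{(Z_{ij}/\lambda_j+Z_{ji}/\lambda_i)^2}{4n_{ij}}.$$
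On collecting the terms $(i,j)$ and $(j,i)$, this becomes
$$Q^*=\sum_j\lambda_j^q\Big\{-cZ_{jj}^2+\sum_{i<j}\big[\alpha(t_{ij})(Z_{ij}^2+t_{ij}^{1-q}Z_{ji}^2)-2\mu(t_{ij})Z_{ij}Z_{ji}\big]\Big\},\tag{4.3}$$
where
$$t_{ij}=\frac{\lambda_j}{\lambda_i},\qquad c=\frac{1-q}{1+q},\qquad \alpha(t)=\frac{1-t^q}{1-t^{1+q}},\qquad \mu(t)=\frac{1-t}{1-t^{1+q}}.$$

If $-1<q<0$, take $J=I$ and $A=\operatorname{diag}(a_i)$. Then
$$Q^*=\frac1{1+q}\sum_{i<j}\big[q(a_i^2+a_j^2)+2a_ia_j\big]\Omega_{ij}^2.$$
This is negative definite when all the ratios $a_{i+1}/a_i$ are large.

*Step 5: the case $0<q<1$.* Let $b=1/4$, and let $M$ have unit diagonal and entries $M_{il}=b\gamma^{|i-l|-1}$ for $i\ne l$. It is positive definite for small $\gamma>0$. Take
$$\lambda_j=\tau^j,\qquad D=J^{(1-q)/4},\qquad A=DMD,\qquad \Omega=D^{-1}\hat\Omega D^{-1}.$$
With $\hat Z=\hat\Omega M$, we have $Z_{ij}=t_{ij}^{(1-q)/4}\hat Z_{ij}$. The factor multiplying $\alpha$ in (4.3) is then $t_{ij}^{(1-q)/2}(\hat Z_{ij}^2+\hat Z_{ji}^2)$. Moreover $\alpha(t)$ and $\mu(t)$ tend to 1 as $t\to0$. Hence
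$$-Q^*=\sum_{j=1}^k\tau^{jq}Q_{j,\tau}(\hat\Omega),\tag{4.4}$$
where $Q_{j,\tau}$ depends only on the leading $j\times j$ block of $\hat Z$, and converges as $\tau\to0$ to
$$Q_j=c\hat Z_{jj}^2+2\sum_{i<j}\hat Z_{ij}\hat Z_{ji}.$$

Let $e_i$ denote the coordinate vectors, and write $\omega(x,y)=x^T\hat\Omega y$. For $0\le j\le k-1$ define
$$w_j=\sum_{l>j}\gamma^{l-j-1}e_l,\qquad S_j=\operatorname{span}(e_1,\dots,e_j,w_j).$$
Since $w_{j-1}=e_j+\gamma w_j$, the space $S_j$ is spanned by $S_{j-1}$ and $w_j$. Let $\mathscr E_j$ be the space of $\hat\Omega$ for which $\omega$ vanishes on $S_j\times S_j$. These spaces decrease from $\mathscr E_0$, the space of all skew matrices, to $\mathscr E_{k-1}=0$. The first $j$ columns of $M$ lie in $S_j$. Therefore $Q_{j,\tau}$ is unchanged on adding an element of $\mathscr E_j$ to its argument.

We claim that, for small $\gamma$, the form $Q_j$ is positive on $\mathscr E_{j-1}\setminus\mathscr E_j$ for each $1\le j\le k-1$. On $\mathscr E_{j-1}$ put
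$$\xi_i=\omega(e_i,w_j)\quad(i<j),\qquad \zeta=\omega(w_{j-1},w_j).$$
These quantities all vanish exactly on $\mathscr E_j$. Let $M'$ be the leading block of $M$ of order $j-1$, and let $g=(M_{ji})_{i<j}$. The columns of $M$ satisfy
$$Me_i=\sum_{l<j}M_{li}e_l+g_iw_{j-1}\quad(i<j),\qquad Me_j=\sum_{l<j}g_le_l+e_j+bw_j.$$
Using $e_j=w_{j-1}-\gamma w_j$, we obtain, for $i<j$,
$$\hat Z_{ij}=(b-\gamma)\xi_i,\qquad \hat Z_{ji}=\gamma[(M'\xi)_i+g_i\zeta],\qquad \hat Z_{jj}=b\zeta+\gamma g^T\xi.$$
With $x=\gamma^{1/2}\xi$, it follows that
$$Q_j=c(b\zeta+\gamma^{1/2}g^Tx)^2+2(b-\gamma)(x^TM'x+\gamma^{1/2}\zeta\,g^Tx).$$
As $\gamma\to0$, this form in $(x,\zeta)$ tends to $cb^2\zeta^2+2b\,x^TM_0x$. Here $M_0$ is tridiagonal, with diagonal entries 1 and adjacent entries $1/4$. The limit is positive definite, which proves the claim.

Fix such a $\gamma$, and choose a complement of $\mathscr E_j$ in $\mathscr E_{j-1}$ for each $j$. Write
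$$\hat\Omega=\sum_{j=1}^{k-1}\tau^{-jq/2}\Omega_j,$$
with $\Omega_j$ in the $j$th complement. The $j$th term of (4.4) does not involve $\Omega_l$ for $l>j$, and its dependence on $\Omega_l$ for $l<j$ disappears as $\tau\to0$. Thus (4.4), as a form in $(\Omega_1,\dots,\Omega_{k-1})$, converges to the positive definite form $\sum_{j<k}Q_j(\Omega_j)$. So $Q^*$ is negative definite for small $\tau$, as required. □

**REMARK 3.** The upper bounds in Theorems 3 and 4 use only that the attainable pairs $(A,B)$ form the convex hull of a compact set, and that this hull lies in $U$. They apply to regression and other estimating equations whenever these conditions hold. The lower bounds concern specially constructed $\psi$ and small $\varepsilon$. They do not measure how much is lost by using too few pairs.

## 5. Locating the point masses for spherical $\psi$.

Many estimators in use have $\psi(x)=w(|x|)x$. For these, bounds linear in $p$, or independent of $p$, are available for the whole covariance matrix.

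**THEOREM 5.** *Let $k=p$, and let $\psi(x)=w(|x|)x$ belong to $\Psi^\nabla$.*

(i) *If $-1\le q\le1$, then $h_q(V)$ has a maximizer with at most $p+1$ pairs, all on the coordinate axes.*

(ii) *Suppose that $w$ is nonincreasing, and that $h$ is convex, nondecreasing and orthogonally invariant. Then $h(V)$ has a maximizer with at most two pairs, both on one line through the origin. This includes $h_q$ for $q\ge1$ and the largest eigenvalue.*

**PROOF.** For $x=ru$ with $|u|=1$,
$$\psi'(x)=w(r)I+rw'(r)uu^T,\qquad \psi(x)\psi(x)^T=r^2w(r)^2uu^T.$$
The normal part of $F$ contributes multiples of $I$ to $A$ and $B$.

(i) Rotate a maximizer so that $A$ is diagonal. Redistribute the mass at $\pm ru$ over the pairs $\pm re_i$, in the proportions $u_i^2$. This preserves $A$ and replaces $B$, and hence $V$, by its diagonal. The diagonal of $V$ is an average of conjugates of $V$ by sign matrices. Since $h_q$ is concave for $q\le1$, its value does not decrease.

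We may therefore restrict $G$ to the axes and $T$ to pairs of positive diagonal matrices. Through each such pair passes a subspace given by $p$ equations $A_{ii}=l_iB_{ii}$. On it $V^{-1}=\operatorname{diag}(l_i^2B_{ii})$ is linear, so $T$ is convex there for $q\ge-1$. Theorems 1 and 2 give the result.

(ii) Write $A=\alpha I-D$ and $B=\beta I+K$, where
$$D=-\varepsilon\int rw'(r)uu^T\,dG,\qquad K=\varepsilon\int r^2w(r)^2uu^T\,dG.$$
Both $D$ and $K$ are positive semidefinite. The number $\alpha$ depends on $G$ only through the law of $r$, and $\beta$ does not depend on $G$. Moving each pair $\pm ru$ to $\pm re_1$ changes $V$ to
$$\hat V=\operatorname{diag}\left(\frac{\beta+\operatorname{tr}K}{(\alpha-\operatorname{tr}D)^2},\frac{\beta}{\alpha^2},\dots,\frac{\beta}{\alpha^2}\right).$$
Here $\alpha>\operatorname{tr}D$, because $\psi\in\Psi^\nabla$.

Now $V=\beta A^{-2}+A^{-1}KA^{-1}$. The function $(\alpha-t)^{-2}-\alpha^{-2}$ is increasing and superadditive on $[0,\alpha)$. Hence the sum of the $j$ largest eigenvalues of $V$ is at most
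$$\frac{\beta}{(\alpha-\operatorname{tr}D)^2}+\frac{(j-1)\beta}{\alpha^2}+\frac{\operatorname{tr}K}{(\alpha-\operatorname{tr}D)^2},$$
which is the corresponding sum for $\hat V$. Nondecreasing, convex, symmetric functions preserve weak majorization ([9], Chapter 3), so $h(V)\le h(\hat V)$.

For $G$ on the first axis, the criterion depends only on the affine functionals $A_{11}$, $B_{11}$ and $\alpha$. It is convex in the last two when the first is fixed. By Theorems 1 and 2, two pairs suffice. □
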